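# Sharp Lipschitz constants for self-attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz constant of self-attention enters robustness certificates, invertible architectures and stability analyses of Transformers. In the Euclidean norm it grows with the sequence length $n$, and the known upper and lower bounds are far apart. We determine it up to absolute constant factors for two standard unmasked layers. Our starting point comes from private contrastive learning, where the effect of one record on all rows of a softmax matrix is controlled by a single column sum. For dot-product attention with query-key matrix $A$ on a ball of radius $R$, the constant is of order $(1+\|A\|R^2)\min\{\sqrt n,e^{\kappa(A)R^2/2}\}$, with $\kappa(A)$ explicit. For $L_2$ attention we find the order for every length and dimension. Its worst case is $n^{1/4}\sqrt{\log n}$, which settles a question of Kim, Papamakarios and Mnih.

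## 1 Introduction

Transformers (Vaswani et al., 2017) underlie most current language and vision models. Their tokens interact only through self-attention, so any guarantee about perturbations of the input requires a bound on how much this layer can amplify them.

Kim et al. (2021) showed that dot-product attention is not globally Lipschitz. They proposed $L_2$ attention as a replacement and bounded its Euclidean Lipschitz constant by $O(\sqrt n\log n)$. After a numerical search, they left open whether this rate is tight or can be lowered to $O(\log n)$. Castin et al. (2024) studied dot-product attention on a ball of radius $R$. For long sequences their upper and lower bounds both have the form $R^2e^{CR^2}$, but with different values of $C$.

Both gaps arise because one token appears in every row of the attention matrix. Kong, Muñoz Medina and Ribero (2025) met the same obstacle when training contrastive models with differential privacy. They expanded the gradient over pairs of records and split the effect of a record into its own row, its own column, and the renormalization of all other entries. For the softmax, the renormalization costs no more than the column does, and this gave them a sensitivity independent of the batch size.

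We apply this decomposition to the Jacobian of attention and then find how large a column can be. The results are the following.

- We determine the Lipschitz constant of dot-product attention up to absolute constants, for every query-key matrix, radius, length and dimension $d\ge2$.
- We do the same for $L_2$ attention, for every length and dimension. The constant is $(2+o(1))\log n$ in fixed dimension and of order $n^{1/4}\sqrt{\log n}$ once $d\ge\log^2n$.
- We show that normalizing columns as well as rows reduces the constant to $\Theta(\log n)$ in every dimension.

## 2 Preliminaries

*Notation.* Vectors carry the Euclidean norm and matrices the operator norm. A sequence $X=(x_1,\dots,x_n)$ of $n\ge2$ tokens in $\mathbb R^d$ has norm $\|X\|^2=\sum_i\|x_i\|^2$. The closed ball of radius $R$ about the origin is $B_R$. Logarithms are natural, and $\gtrsim$ and $\asymp$ hide absolute constants only.

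Given a smooth similarity $S:\mathbb R^d\times\mathbb R^d\to\mathbb R$, define
$$Z_i=\sum_{k=1}^ne^{S(x_i,x_k)},\qquad P_{ij}=\frac{e^{S(x_i,x_j)}}{Z_i},\qquad f_i=\sum_{j=1}^nP_{ij}x_j. \tag{1}$$
Self-attention is the map $f(X)=(f_1,\dots,f_n)$. The $j$-th *column sum* is $C_j=\sum_iP_{ij}$.

*Organization.* Section 3 discusses earlier bounds. Section 4 develops the upper bounds and states the main theorems, and Section 5 describes the inputs that attain them. Section 6 lists what remains open. Longer proofs are in the Appendix.

### 2.1 Lipschitz constants

We write $\mathrm{Lip}(f)$ for the supremum of $\|f(X)-f(X')\|/\|X-X'\|$ over the domain of $f$. Our domains are convex with nonempty interior, so this equals the supremum of the Jacobian norm $\|Df(X)\|$.

We take the value matrix to be the identity. A square value matrix multiplies the constant by a factor between its smallest and largest singular values.

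### 2.2 Attention layers

**Definition 2.1** (Dot-product attention). For $A\in\mathbb R^{d\times d}$, the map $f^{A}$ is (1) with $S(x,y)=\langle x,Ay\rangle$, on the domain $B_R^n$. We put $\beta=\|A\|R^2$.

**Definition 2.2** ($L_2$ attention). The map $f^{L_2}$ is (1) with $S(x,y)=-\|x-y\|^2/2$, on the domain $(\mathbb R^d)^n$.

A head of Kim et al. is $f^{L_2}$ with a linear map applied before and after, and $d$ is the head dimension. Changing the temperature conjugates $f^{L_2}$ by a dilation and does not affect its Lipschitz constant.

### 2.3 Naive bounds

If each output $f_i$ is bounded separately and the bounds are added in square, a factor $\sqrt n$ appears. This amounts to using $C_j\le n$. For dot-product attention one can also use the range $[-\beta,\beta]$ of the logits, as Kong et al. do for cosine similarities:
$$C_j\le\frac{ne^{2\beta}}{e^{2\beta}+n-1}. \tag{2}$$

This bound treats the logits as unrelated numbers, and it gives nothing for $L_2$ attention, whose logits are unbounded. It misses a constraint: the tokens that attend to $x_j$ also attend to one another, and so they compete with $x_j$.

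> *Our goal is to quantify this competition and to show that the largest possible column sum determines the Lipschitz constant.*

## 3 Related work

The best worst-case bounds that we know for dot-product attention are due to Castin et al. (2024). Their upper bound has order $(1+\beta)\min\{\sqrt n,e^{2\beta}\}$, and its second branch builds on mean-field estimates such as those of Geshkovski et al. (2023). Their lower bounds use tokens at two locations and require $A$ to have a real eigenvalue. They have order $\sqrt n$ for moderate $n$ and $\gamma R^2e^{\gamma R^2}$ in the mean-field limit, where $\gamma$ depends on the real eigenvalues. For $A=I$, this leaves the exponent between $R^2/8$ and $2R^2$. Our Lemma 5.1 refines their construction.

For $L_2$ attention, the best bound that we know is that of Kim et al. (2021). The Jacobian formula and the logarithmic bound on the second moment of a row are theirs. Vuckovic et al. (2021) work in the 1-Wasserstein distance. Havens et al. (2024) and Yudin et al. (2025) give bounds that depend on the input, while Dasoulas et al. (2021) and Qi et al. (2023) modify the layer. Sander et al. (2022) introduced doubly stochastic attention. Regularity estimates for it on bounded domains appear in Carlier et al. (2024) and Castin et al. (2025).

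Column sums of kernel smoothers also occur in nonparametric regression, where Devroye and Krzyżak (1989) bound them by a dimension-dependent covering constant. Our sharp bounds use classical tools: the Schur test, the Gibbs variational inequality, Selberg's inequality (see Bombieri, 1971), and a Bessel ratio bound (Amos, 1974). We prove the forms that we need.

## 4 Bounding the influence of a token

We first write the Jacobian as a sum over pairs (Lemma 4.1) and bound it by row and column quantities (Theorem 4.2). These two steps adapt the argument of Kong et al. We then evaluate the quantities for each layer.

### 4.1 Computing the Jacobian norm

**Lemma 4.1.** *Let $a_{ij}$ and $b_{ij}$ be the gradients of $S$ at $(x_i,x_j)$ in its first and second argument. For $v=(v_1,\dots,v_n)$,*
$$(Df(X)v)_i=\sum_jP_{ij}\langle a_{ij},v_i\rangle(x_j-f_i)+\sum_jP_{ij}v_j+\sum_jP_{ij}\langle b_{ij},v_j\rangle(x_j-f_i). \tag{3}$$

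Renormalization appears in (3) only through the centering by $f_i$. Hence the whole effect of token $j$ on another row $i$ carries the factor $P_{ij}$.

**Theorem 4.2.** *Suppose that at $X$, for all $i,j$ and all unit vectors $u$,*
$$\Big\|\sum_kP_{ik}(x_k-f_i)a_{ik}^\top\Big\|\le G_1,\qquad \sum_kP_{ik}\|x_k-f_i\|^2\le L,$$
$$C_j\le G_2,\qquad \sum_kP_{kj}\langle b_{kj},u\rangle^2\le G_3.$$
*Then $\|Df(X)\|\le G_1+\sqrt{G_2}+\sqrt{LG_3}$.*

Combining Theorem 4.2 with (2) already improves the factor $e^{2\beta}$ to $e^{\beta}$. The next two lemmas give the correct column sums. Define
$$\kappa(A)=\max_{\|x\|,\|z\|\le1}\langle x,A(z-x)\rangle,\qquad \Gamma_A=\min\{n,\ e^{\kappa(A)R^2}\},$$
$$\Gamma(n,d)=\min_{0\le c\le1/2}\Big(n^{1-2c}\,(1-c^2)^{-d/2}\Big)^{1/(2-2c)}. \tag{4}$$
The endpoints in (4) give $\Gamma(n,d)\le\min\{\sqrt n,(4/3)^{d/2}\}$.

**Lemma 4.3** (Dot-product attention). *On $B_R^n$, the map $f^A$ satisfies the conditions of Theorem 4.2 with $G_1=\beta$, $L=R^2$, $G_2=\Gamma_A$ and $G_3=\|A\|^2R^2\Gamma_A$.*

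**Lemma 4.4** ($L_2$ attention). *At every input, $f^{L_2}$ satisfies the conditions of Theorem 4.2 with $G_1=L=2\log n$, $G_2=\Gamma(n,d)$ and $G_3=2\Gamma(n,d)$.*

### 4.2 Main results

**Theorem 4.5.** *For all $n\ge2$, $d\ge2$, $R>0$ and $A\in\mathbb R^{d\times d}$,*
$$\tfrac1{700}(1+\beta)\sqrt{\Gamma_A}\ \le\ \mathrm{Lip}(f^A)\ \le\ (1+2\beta)\sqrt{\Gamma_A}.$$

**Theorem 4.6.** *For all $n\ge2$ and $d\ge1$,*
$$\mathrm{Lip}(f^{L_2})\asymp\log n+\sqrt{\Gamma(n,d)\log n}.$$
*An explicit upper bound is $2\log n+4\sqrt{\Gamma(n,d)\log n}$.*

*Proof of both theorems.* For the upper bounds, insert Lemmas 4.3 and 4.4 into Theorem 4.2. The lower bounds are Lemmas 5.1 and 5.2. ∎

One always has $\|A\|/4\le\kappa(A)\le2\|A\|$. The value is $\|A\|/4$ for symmetric positive semidefinite $A$, it is $\|A\|$ for antisymmetric $A$, and it is $2$ for $A=-I$. In particular, the true exponent for $A=I$ is $R^2/8$.

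The *mean-field* layer sends a probability measure $\mu$ on $B_R$ to its image under
$$x\mapsto\int ye^{\langle x,Ay\rangle}d\mu(y)\Big/\int e^{\langle x,Ay\rangle}d\mu(y).$$

**Corollary 4.7.** *For $d\ge2$, the Lipschitz constant of the mean-field layer in the 2-Wasserstein distance is of order $(1+\beta)e^{\kappa(A)R^2/2}$, up to absolute constants.*

**Corollary 4.8.** *The constant $\mathrm{Lip}(f^{L_2})$ is*

1. *$(2+o(1))\log n$ if $d$ is fixed;*
2. *of order $\log n+(4/3)^{d/4}\sqrt{\log n}$ if $d\le2\log n$;*
3. *of order $n^{1/4}\sqrt{\log n}$ if $d\ge\log^2n$.*

This answers the question of Kim et al. The rate $\sqrt n\log n$ is never attained. The rate $O(\log n)$ holds exactly when $(4/3)^{d/2}=O(\log n)$, so it fails as a dimension-free bound.

## 5 Worst-case inputs

The lower bounds that involve $\Gamma_A$ and $\Gamma(n,d)$ use a *hub*: a small group of identical tokens that receives a constant share of the attention of a larger group. Moving the hub costs little in norm and moves many outputs.

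### 5.1 Dot-product attention

Two locations suffice. We choose them so that the logit gap offsets the difference in group sizes while the locations stay far apart.

**Lemma 5.1.** *If $d\ge2$, then $\mathrm{Lip}(f^A)\ge(1+\beta)\sqrt{\Gamma_A}/700$.*

### 5.2 $L_2$ attention

Here identical tokens attend mostly to one another, so the larger group has to be spread out. We place it at random on a sphere. In high dimension, tokens with kernel value $p$ to the hub have kernel value about $p^2$ to each other. With a hub of size $m$, such a token gives unnormalized weights of about $1$ to itself, $mp$ to the hub and $np^2$ to the rest. These balance at $m=1/p=\sqrt n$, and the amplification is $\sqrt{n/m}=n^{1/4}$. A third, distant group supplies the factor $\sqrt{\log n}$.

**Lemma 5.2.** *For every $d\ge 1$, $\mathrm{Lip}(f^{L_2})\ge2\log n-O(\log\log n)$ as $n\to\infty$. For all $n$ and $d$, $\mathrm{Lip}(f^{L_2})\gtrsim\log n+\sqrt{\Gamma(n,d)\log n}$.*

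### 5.3 Removing hubs by column normalization

Since large columns cause the polynomial growth, it is natural to force them to sum to one. Let $K_{ij}=e^{-\|x_i-x_j\|^2/2}$. Because $K$ is symmetric with positive entries, there is a unique positive vector $w$ for which $Q_{ij}=w_iK_{ij}w_j$ is doubly stochastic (Sinkhorn, 1964). Put $g_i(X)=\sum_jQ_{ij}x_j$.

The matrix $e^{\langle x_i,x_j\rangle}$ differs from $K$ only by row and column factors. So $g$ is also the dot-product Sinkformer layer of Sander et al. (2022) with $A=I$.

**Theorem 5.3.** *On all of $(\mathbb R^d)^n$, and for every $d$, we have $\frac14\log n\le\mathrm{Lip}(g)\le1+4\log n$.*

## 6 Concluding remarks

The column sum that calibrates the noise in private contrastive learning also governs the Euclidean Lipschitz constant of self-attention. Computing it closes the gaps for dot-product and $L_2$ attention.

Our bounds concern the worst case of one unmasked head, and typical inputs may behave much better. We have not determined the constant under a causal mask or with a singular value matrix. Theorem 5.3 assumes exact normalization, and it would be useful to know how many Sinkhorn iterations preserve it.

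## A Proofs

A dot denotes the derivative in the direction $v$.

**Proof of Lemma 4.1.** The logits have derivatives $\dot S_{ij}=\langle a_{ij},v_i\rangle+\langle b_{ij},v_j\rangle$, and $\dot P_{ij}=P_{ij}(\dot S_{ij}-\sum_kP_{ik}\dot S_{ik})$. Hence $\sum_j\dot P_{ij}x_j=\sum_jP_{ij}\dot S_{ij}(x_j-f_i)$. Adding $\sum_jP_{ij}v_j$ gives (3). ∎

**Proof of Theorem 4.2.** Call the three terms of (3) $T_{1,i}$, $T_{2,i}$ and $T_{3,i}$. The first condition gives $\|T_1\|\le G_1\|v\|$. By convexity,
$$\|T_2\|^2\le\sum_{i,j}P_{ij}\|v_j\|^2\le G_2\|v\|^2.$$
By Cauchy–Schwarz in each row,
$$\|T_3\|^2\le L\sum_j\sum_iP_{ij}\langle b_{ij},v_j\rangle^2\le LG_3\|v\|^2.$$
The triangle inequality finishes the proof. ∎

**Proof of Lemma 4.3.** Here $a_{ij}=Ax_j$ and $b_{ij}=A^\top x_i$. Let $\Sigma_i=\sum_kP_{ik}(x_k-f_i)(x_k-f_i)^\top$. Its trace is at most $R^2$, which gives $L$. The matrix in the first condition is $\Sigma_iA^\top$, which gives $G_1$. Since $\|b_{ij}\|\le\|A\|R$ and $C_j\le n$, it remains to show that $C_j\le e^{\kappa(A)R^2}$.

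Fix $j$ and normalize its column to a probability vector $\nu_i=P_{ij}/C_j$. Let $\bar x=\sum_i\nu_ix_i$ and $H=-\sum_i\nu_i\log\nu_i$. By Jensen's inequality, for every $i$,
$$\log Z_i=\log\sum_k\nu_k\frac{e^{\langle x_i,Ax_k\rangle}}{\nu_k}\ge\langle x_i,A\bar x\rangle+H.$$
Therefore
$$\log C_j=\langle x_i,Ax_j\rangle-\log Z_i-\log\nu_i\le\langle x_i,A(x_j-\bar x)\rangle-H-\log\nu_i.$$
Average over $i$ with weights $\nu_i$. The entropy terms cancel, leaving
$$\log C_j\le\langle\bar x,A(x_j-\bar x)\rangle\le\kappa(A)R^2,$$
because $\bar x$ and $x_j$ lie in $B_R$. ∎

**Proof of Lemma 4.4.** Write $K(x,y)=e^{-\|x-y\|^2/2}$. Here $a_{ij}=x_j-x_i=-b_{ij}$, and $Z_i\ge K_{ii}=1$.

*Rows.* Since $P_{ik}\le K_{ik}$,
$$\sum_kP_{ik}\|x_k-x_i\|^2\le-2\sum_kP_{ik}\log P_{ik}\le2\log n. \tag{5}$$
Centering at $f_i$ can only decrease the left side, so $\operatorname{tr}\Sigma_i\le2\log n$. The matrix in the first condition equals $\Sigma_i$. This gives $L$ and $G_1$.

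*Selberg's inequality.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. Every $\varphi\in\mathcal H$ satisfies
$$T:=\sum_i\frac{\varphi(x_i)^2}{Z_i}\le\|\varphi\|_{\mathcal H}^2. \tag{6}$$
Indeed, put $\alpha_i=\varphi(x_i)/Z_i$ and $h=\sum_i\alpha_iK(\cdot,x_i)$. Then $T=\langle\varphi,h\rangle_{\mathcal H}$. Using $\alpha_i\alpha_k\le(\alpha_i^2+\alpha_k^2)/2$, we get
$$\|h\|_{\mathcal H}^2=\sum_{i,k}\alpha_i\alpha_kK_{ik}\le\sum_i\alpha_i^2Z_i=T.$$
Cauchy–Schwarz now gives (6).

*Gaussian test functions.* For $\tau_1,\dots,\tau_d\in(0,1]$, let $\varphi(\xi)=\exp(-\frac12\sum_l\tau_l\xi_l^2)$. Let $\rho$ be the centered Gaussian law with independent coordinates of variances $1/\tau_l-1$. Then $\varphi=\prod_l\tau_l^{-1/2}\int K(\cdot,y)\,d\rho(y)$, and so
$$\|\varphi\|_{\mathcal H}^2=\Big(\prod_l\tau_l^{-1}\Big)\iint K\,d\rho\,d\rho=\prod_l\big(\tau_l(2-\tau_l)\big)^{-1/2}. \tag{7}$$

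*Columns.* Translate and rotate so that $x_j=0$ and $u$ is the first basis vector. Let $c$ attain the minimum in (4), and put $\tau=1-c$ and $q=2\tau\in[1,2]$. Suppose that $\psi\ge0$ and $\psi^\tau\in\mathcal H$. Hölder's inequality, $\sum_i1/Z_i\le n$ and (6) give
$$\sum_i\frac{\psi(x_i)}{Z_i}\le n^{1-1/q}\Big(\sum_i\frac{\psi(x_i)^q}{Z_i}\Big)^{1/q}\le\big(n^{1-2c}\,\|\psi^\tau\|_{\mathcal H}^2\big)^{1/(2-2c)}. \tag{8}$$

First take $\psi(\xi)=e^{-\|\xi\|^2/2}$. The left side of (8) is $C_j$, and (7) gives $\|\psi^\tau\|_{\mathcal H}^2=(1-c^2)^{-d/2}$. Thus $C_j\le\Gamma(n,d)$.

Next take $\psi(\xi)=e^{-\|\xi\|^2/2+\xi_1^2/4}$. This replaces $\tau$ by $\tau/2$ in one coordinate, which multiplies (7) by $\sqrt{4(2-\tau)/(4-\tau)}\le\sqrt{12/7}$. Since $\xi_1^2\le(4/e)e^{\xi_1^2/4}$,
$$\sum_iP_{ij}\langle x_i,u\rangle^2\le\frac4e\sqrt{\frac{12}7}\,\Gamma(n,d)\le2\Gamma(n,d).\qquad∎$$

**Proof of Corollary 4.7.** The Wasserstein distance between the empirical measures of $X$ and $X'$ is the minimum of $\|X-X'\|/\sqrt n$ over reorderings of $X'$. Since $f^A$ commutes with reorderings, Theorem 4.5 gives the upper bound for such pairs of measures. These pairs are dense. The layer is also continuous, because weak convergence of $\mu$ implies uniform convergence on $B_R$ of the map that defines it. So the upper bound holds for all pairs.

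Between a fixed sequence and a sufficiently small perturbation of it, the identity ordering is optimal. This applies to inputs and to outputs. Hence the Wasserstein constant is at least $\|Df^A(X)\|$ for every $n$ and every interior $X$. Now apply Theorem 4.5 with $n\ge e^{\kappa(A)R^2}$. ∎

**Proof of Corollary 4.8.** Part 1 follows from $\Gamma(n,d)\le(4/3)^{d/2}$, the explicit bound in Theorem 4.6, and Lemma 5.2.

Let $F(c)$ be the logarithm of the expression minimized in (4). Differentiation gives
$$2(1-c)^2F'(c)=-\log n+d\Big(\frac c{1+c}-\frac12\log(1-c^2)\Big).$$
On $[0,1/2]$ the bracket is at most $\frac13+\frac12\log\frac43<\frac12$. If $d\le2\log n$, the minimum is therefore at $c=1/2$, which gives part 2. For part 3,
$$F(c)\ge\frac12\log n+\frac{dc^2/2-c\log n}{2-2c}\ge\frac12\log n-\frac{\log^2n}{2d}.\qquad∎$$

**Proof of Lemma 5.1.** Put $t=\log\Gamma_A\in[0,\kappa(A)R^2]$. We first find $x,z\in B_R$ with
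$$\langle A^\top x,z-x\rangle=t,\qquad\|A^\top x\|\,\|z-x\|\ge\beta/16. \tag{9}$$
By continuity, some pair satisfies the equality. If $t\ge\beta/16$, Cauchy–Schwarz gives the inequality for that pair.

If $t<\beta/16$, choose $x$ with $\|x\|=R/4$ and $\|A^\top x\|=\|A\|R/4$. Take a unit vector $u'$ orthogonal to $A^\top x$, and set
$$z=x+t\,\frac{A^\top x}{\|A^\top x\|^2}+\frac R4u'.$$
Each summand has norm at most $R/4$, and (9) holds.

Place $m=\lceil n/(2\Gamma_A)\rceil$ tokens at $z$ and the others at $x$. Since $1\le\Gamma_A\le n$, we have $n/2\le m\Gamma_A\le n$ and $n/3\le n-m\le n$. Each token at $x$ gives the hub the total weight
$$\theta=\frac{m\Gamma_A}{m\Gamma_A+n-m}\in\Big[\frac13,\frac34\Big].$$

Move every hub token in a unit direction $u$, so that $\|v\|^2=m$. By (3), the output of each token at $x$ has derivative
$$\theta\big(u+(1-\theta)\langle A^\top x,u\rangle(z-x)\big).$$
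For $u$ orthogonal to $A^\top x$, its norm is $\theta$. For $u$ parallel to $A^\top x$, its norm is at least $\theta(\beta/64-1)$. Finally, $\max\{1,\beta/64-1\}\ge(1+\beta)/129$ and $(n-m)/m\ge\Gamma_A/3$. Hence
$$\mathrm{Lip}(f^A)\ge\frac{1+\beta}{387}\sqrt{\frac{\Gamma_A}3}\ge\frac{(1+\beta)\sqrt{\Gamma_A}}{700}.\qquad∎$$

The next proof needs a bound for random points on a sphere.

**Lemma A.1.** *Let $D\ge2$, $c\in[0,1)$ and $r^2=Dc/(1-c^2)$. If $y,y'$ are independent and uniform on the sphere of radius $r$ in $\mathbb R^{D+1}$, then $\mathbb E\,K(y,y')\le1/M(c)$, where*
$$M(c)=e^{Dc/(1+c)}(1-c^2)^{-D/2}.$$

*Proof.* The cosine $U$ between two independent uniform directions has density proportional to $(1-s^2)^{D/2-1}$ on $[-1,1]$. For $\lambda\ge0$, put $\Lambda(\lambda)=\log\mathbb Ee^{\lambda U}$, and let $\mathbb E_\lambda$ denote expectation after tilting by $e^{\lambda U}$. Integration by parts gives
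$$D\Lambda'(\lambda)=D\,\mathbb E_\lambda U=\lambda\,\mathbb E_\lambda(1-U^2)\le\lambda\big(1-\Lambda'(\lambda)^2\big).$$
So $\Lambda'(\lambda)\le s(\lambda)$, where $s(\lambda)\in[0,1)$ solves $Ds=\lambda(1-s^2)$.

The function $\lambda s(\lambda)+\frac D2\log(1-s(\lambda)^2)$ vanishes at $0$ and has derivative $s(\lambda)$, so it dominates $\Lambda$. Since $s(r^2)=c$,
$$\mathbb E\,K(y,y')=e^{-r^2+\Lambda(r^2)}\le e^{-r^2(1-c)}(1-c^2)^{D/2}=1/M(c).\qquad∎$$

**Proof of Lemma 5.2.** Translating all tokens shows that $\mathrm{Lip}(f^{L_2})\ge1$. Since $\Gamma(n,d)\le\sqrt n$, we may assume that $n$ exceeds a large absolute constant.

*The logarithmic term.* Let $u$ be a unit vector and $k=\lfloor(n-1)/2\rfloor$. Define $h>0$ by $2ke^{-h^2/2}=\log n$. Place $k$ tokens at each of $\pm hu$, and the remaining one or two at the origin. Move one token at the origin in direction $u$. By (3), the derivative of its own output has norm at least
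$$\frac{h^2\log n}{2+\log n}=2\log n-O(\log\log n).$$
This proves the first claim. It also proves the second when $d\le4$, because then $\Gamma(n,d)\le16/9$.

*Parameters.* Let $d\ge5$ and $D=d-3$. The function $M(c)$ is increasing and $M(0)=1$. Take the largest $c\in[0,1/2]$ with $M:=M(c)\le n$, and let $r$ be as in Lemma A.1. Either $M=n$ or $c=1/2$, so $M^{1-2c}=n^{1-2c}$ in both cases. Substituting $r^2(1-c)=\log M+\frac D2\log(1-c^2)$ gives
$$Me^{-r^2/2}=\Big(n^{1-2c}(1-c^2)^{-D/2}\Big)^{1/(2-2c)}\ge(3/4)^{3/2}\,\Gamma(n,d). \tag{10}$$
Moreover,
$$\log M\ge\frac{Dc}{1+c}+\frac{Dc^2}2=r^2\Big(1-\frac c2-\frac{c^3}2\Big)\ge\frac23r^2,$$
so $e^{r^2/2}\le n^{3/4}$.

*The input.* Fix orthonormal vectors $u,u'$. Draw $N=\lceil M/4\rceil$ independent uniform points $y_1,\dots,y_N$ on the sphere of radius $r$ in their orthogonal complement. By Lemma A.1, the expectation of $\sum_{i\ne k}K(y_i,y_k)$ is at most $N/4$. Fix a realization in which this sum is at most $N/4$. At least $N/2$ indices $i$ then satisfy $\sum_kK(y_i,y_k)\le3/2$, the term $k=i$ included. Call these indices good.

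The input consists of three groups:

- the $N$ tokens $x_i=y_i+u$;
- a hub of $m=\lceil e^{(r^2+1)/2}\rceil$ tokens at the origin;
- the remaining $m'=n-N-m$ tokens at $\ell u'$, where $\ell^2=2\log(m'/m)$.

We have $m\le4e^{r^2/2}\le4n^{3/4}$. For large $n$ it follows that $m'\ge n/2$ and $\ell^2\ge\frac14\log n$.

In row $i\le N$, the hub has unnormalized weight $me^{-(r^2+1)/2}\ge1$. By the choice of $\ell$, the third group has the same weight. Both groups therefore receive the same share $\theta_i$ of the row, and $\theta_i\ge2/7$ when $i$ is good. Only the third group has a component along $u'$, so $\langle f_i,u'\rangle=\theta_i\ell$.

*The perturbation.* Move every hub token in direction $u$, so that $\|v\|^2=m$. For $i\le N$ and $j$ in the hub, $\langle b_{ij},u\rangle=1$. Thus (3) gives $\dot f_i=\theta_i(u-f_i)$, whose component along $u'$ is $-\theta_i^2\ell$. Summing over good indices and using (10),
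$$\mathrm{Lip}(f^{L_2})^2\ge\frac N{2m}\Big(\frac27\Big)^4\ell^2\gtrsim Me^{-r^2/2}\log n\gtrsim\Gamma(n,d)\log n.$$
Together with the logarithmic term, this proves the lemma. ∎

**Proof of Theorem 5.3.** The Jacobian of the equations $\sum_jQ_{ij}=1$ with respect to $\log w$ is $I+Q$. It is invertible because $Q$ is positive semidefinite. So $w$ depends smoothly on $X$.

*Upper bound.* Since $w_i^2=Q_{ii}\le1$, we have $Q_{ij}\le K_{ij}$. Hence (5) holds with $Q$ in place of $P$.

Put $s_{ij}=\langle x_i-x_j,v_i-v_j\rangle$ and $\alpha_i=\dot w_i/w_i$. Then $\dot Q_{ij}=-Q_{ij}t_{ij}$, where $t_{ij}=s_{ij}-\alpha_i-\alpha_j$. All row and column sums of $\dot Q$ vanish, so $\sum_{i,j}Q_{ij}t_{ij}(\alpha_i+\alpha_j)=0$. This orthogonality, the symmetry of $Q$ and (5) give
$$\sum_{i,j}Q_{ij}t_{ij}^2\le\sum_{i,j}Q_{ij}s_{ij}^2\le4\sum_i\|v_i\|^2\sum_jQ_{ij}\|x_i-x_j\|^2\le8\log n\,\|v\|^2.$$
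Because the row sums of $\dot Q$ vanish,
$$\dot g_i=\sum_jQ_{ij}v_j-\sum_jQ_{ij}t_{ij}(x_j-x_i).$$
Taken over all $i$, the first term has norm at most $\|v\|$. By Cauchy–Schwarz and (5), the second has squared norm at most $2\log n\cdot8\log n\,\|v\|^2$. So $\|\dot g\|\le(1+4\log n)\|v\|$.

*Lower bound.* Place $x_1$ at $ru$ for a unit vector $u$, and place the other $m=n-1$ tokens at the origin. Write $Q_{11}=1-\theta$. For $j,k>1$ we then have $Q_{1j}=\theta/m$ and $Q_{jk}=(m-\theta)/m^2$. The identity $Q_{12}^2=Q_{11}Q_{22}e^{-r^2}$ becomes
$$\theta^2=(1-\theta)(m-\theta)e^{-r^2}.$$
Thus $\theta=1/2$ at $r^2=\log(2n-3)$. Logarithmic differentiation in $r$ at this point gives
$$-\theta'(r)=\frac{2r}{6+1/(m-1/2)}\ge\frac r4.$$
Since $g_1=(1-\theta)ru$, its derivative in $r$ has norm at least $\frac12+\frac14\log(2n-3)\ge\frac14\log n$. ∎
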